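# The Worst-Case Risk of Least Squares Rank Minimization in Gaussian Autoregression

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a fixed design, rank-constrained least squares has an in-sample error of the order of its number of free parameters. We determine how far this guarantee extends to autoregression. Consider $n$ observations of a $k$-dimensional autoregression with $d$ lags, isotropic Gaussian noise, zero initial values and a coefficient matrix of rank at most $r$. For $2\le r\le k$ and $n\ge 2kd$, the worst-case expected in-sample squared error over non-explosive models is of order
$$\min\{rn,\ rkd+r^2d^2\}$$
times the noise variance. The constants are absolute and there are no logarithmic factors. The first term of the sum is the parameter count. The second comes from repeated unit roots, which force least squares to overfit. Under these assumptions the method is minimax rate-optimal with one lag, while with $d$ lags and full rank its error can exceed the parameter count by a factor of order $d$. We also find the exact worst-case order when explosive roots are allowed.

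**Categories and Subject Descriptors:** G.3 [Probability and Statistics]: Time series analysis

**General Terms:** Theory

**Keywords:** Rank minimization, autoregression, unit roots, lower bounds

## 1. INTRODUCTION

A multivariate time series is often driven by a few linear combinations of its own past. Reduced-rank autoregression [16] expresses this structure through a rank constraint on the coefficient matrix. This article studies the accuracy of least squares under that constraint when the series need not be stationary.

Consider a $k$-dimensional series that follows
$$z_t=(\Theta^0)^Ta_t+\varepsilon_t,\qquad a_t=(z_{t-1}^T,\dots,z_{t-d}^T)^T,\qquad t=1,\dots,n, \tag{1}$$
where $z_t=0$ for $t\le0$, the $\varepsilon_t$ are independent $N(0,\sigma^2I_k)$, and $\Theta^0\in\mathbb R^{kd\times k}$ has rank at most $r$. In matrix form, $Z=A\Theta^0+e$. Least squares rank minimization computes
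$$\hat\Theta^r\in\arg\min\{\|A\Theta-Z\|_F^2:\ \operatorname{rank}(\Theta)\le r\}. \tag{2}$$
We measure the accuracy of an estimator by the in-sample loss
$$\mathcal L(\hat\Theta)=\sigma^{-2}\|A(\hat\Theta-\Theta^0)\|_F^2 .$$

Xiang, Zhu, Shen and Ye [18] solve (2) in closed form and bound the Kullback-Leibler loss $\mathcal L/(2n)$ through the leading singular values of the projected noise. For a fixed design with $kd$ columns and Gaussian noise, this gives $\mathbb E\mathcal L=O(rkd)$, the order of the number of parameters; see also [4, 8]. They name the one-lag autoregression as an instance of their model. However, their risk is computed given $A$, and in (1) the design determines all but the last noise vector.

Two approaches to this dependence are common. The first assumes contraction or stability [11, 2, 19], and its bounds deteriorate as roots approach the unit circle. The second uses self-normalized martingales [10, 1, 14, 13]. It allows unit roots, but pays for each response with a log-determinant of a Gram matrix, or of a ratio of Gramians. With one lag and a Jordan block of size $k$ at 1, this quantity is at least of order $k^2$. The resulting bound on $\mathcal L$ is at least of order $k^3$, for $k^2$ parameters.

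Asymptotically, limit laws with repeated unit roots are known at a fixed order [5]. Least squares is also known to be inconsistent when several series share an explosive root [12, 13]. To our knowledge, the worst-case dependence of $\mathcal L$ on the rank, dimension and number of lags has not been determined, even for ordinary least squares.

We make two contributions. First, we give an example with $r\ge2$ and no explosive root whose risk is at least of order $\min\{rn,r^2d^2\}$ when $k=r$, $d\ge4$ and $n\ge2kd$. The fixed-design rate therefore cannot hold for all non-explosive autoregressions. Second, we prove an upper bound for every $\Theta^0$ in (1), with no condition on its norm, eigenvectors or Jordan structure. Together these lead to the exact order of the worst-case risk for $r\ge2$ and $n\ge2kd$. The lower bound $r^2d^2$ concerns the estimator (2). We do not claim it for all estimators.

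Section 2 presents the example and Section 3 the upper bound. Section 4 derives the worst-case risk. Section 5 contains the proofs, and Section 6 concludes.

**Notation:** For $\Theta^T=(\Phi_1,\dots,\Phi_d)$, put
$$\Pi_\Theta(w)=I-\sum_{j=1}^d\Phi_jw^j,\qquad \chi_\Theta(w)=\det\Pi_\Theta(w)=\prod_i(1-\lambda_iw).$$
We call the $\lambda_i$ the roots of the model. It is *stable* if all $|\lambda_i|<1$, and *non-explosive* if all $|\lambda_i|\le1$. Table 1 lists the remaining notation.

**Table 1: Notation**

| Notation | Description |
|---|---|
| $h(\Theta)$ | The entropy $\sum_i\log\max(1,\lvert\lambda_i\rvert)$ |
| $P_M$ | Orthogonal projection onto the column space of $M$ |
| $\sigma_j(M)$ | The $j$th largest singular value of $M$, or zero beyond its rank |
| $\lVert M\rVert$, $\lVert M\rVert_*$ | Operator and nuclear norms |
| $\operatorname{sym}M$ | $(M+M^T)/2$ |
| $F$, $B$ | Companion form of (1): $a_{t+1}=Fa_t+B\varepsilon_t$ |
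| $c$, $C$ | Positive absolute constants, which may change between lines |

## 2. LOWER BOUND: REPEATED UNIT ROOTS

This section considers $k=r$ series, each obtained by summing its own noise $d$ times:
$$\Pi_{\Theta^0}(w)=(1-w)^dI_r. \tag{3}$$
The quantity $\operatorname{tr}(P_AP_e)$ is the sum of the squared sample canonical correlations between the design and the noise. For Gaussian noise independent of a full-rank design, its mean would be $r^2d/n$. The next theorem needs no distributional assumption.

**THEOREM 1 (OVERFITTING ON EVERY PATH).** *Let $r\ge2$ and $d\ge4$. Let $e\in\mathbb R^{n\times r}$ be any matrix for which the design $A$ generated by (1) and (3) has full column rank. Then*
$$\operatorname{tr}(P_AP_e)\ge\min\Big\{\frac r8,\ \frac{r^2d^2}{1024\,n}\Big\}.$$

Since $k=r$, the estimator (2) is ordinary least squares. Its error satisfies
$$\|A(\hat\Theta^r-\Theta^0)\|_F^2=\|P_Ae\|_F^2\ge\sigma_r^2(e)\operatorname{tr}(P_AP_e). \tag{4}$$
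For Gaussian noise and $n\ge2r$, the mean of $\sigma_r^2(e)$ is of order $n\sigma^2$.

**Remark 1.** Impulses explain the rate. Let $n=rN+1$, and let the $i$th column of $e$ be a unit impulse at time $(i-1)N+1$. The columns of $A$ span the sequences that vanish at time 1 and are polynomials of degree less than $d$ on each of the $r$ following blocks of length $N$. Every impulse except the first lies at the right end of a block. There, polynomial regression has leverage asymptotic to $\sum_{j<d}(2j+1)/N=d^2/N$. Hence $\operatorname{tr}(P_AP_e)\sim r(r-1)d^2/n$ as $N\to\infty$. Theorem 1 says that no noise sequence does better by more than a constant factor.

**Remark 2.** For $r=1$ the same example has $\operatorname{tr}(P_AP_e)=0$. Thus Theorem 1 needs at least two series.

## 3. UPPER BOUND: ARBITRARY ROOTS

As in [18], we reduce the loss to the projected noise. Define
$$\Psi=\sigma^{-2}\sup_{\operatorname{rank}(\Delta)\le2r}\big\{2\langle e,A\Delta\rangle-\|A\Delta\|_F^2\big\}=\sigma^{-2}\sum_{j\le2r}\sigma_j^2(P_Ae). \tag{5}$$
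We use $2r$ singular values because $\hat\Theta^r-\Theta^0$ can have rank $2r$. For $y=A(\hat\Theta^r-\Theta^0)$, optimality in (2) gives
$$\|y\|_F^2\le2\langle e,y\rangle\le2\sigma\Psi^{1/2}\|y\|_F .$$
Hence $\mathcal L(\hat\Theta^r)\le4\Psi$.

**THEOREM 2 (UNIFORM RISK BOUND).** *Under (1), for all $n,d\ge1$, all $1\le r\le k$ and every $\Theta^0$ of rank at most $r$,*
$$\mathbb E\mathcal L(\hat\Theta^r)\le4\mathbb E\Psi\le C\min\big\{r(n+k),\ rkd+r^2d^2+n\,h(\Theta^0)\big\}.$$

In particular, the risk is $O(rk)$ for every non-explosive one-lag model and every sample size. For the Jordan block of Section 1, it is $O(k^2)$.

The proof passes to the frequency domain, where the observations become independent. After $O(rd)$ frequencies are discarded on average, the sample Gram matrix dominates a constant multiple of the population Gram matrix of the others. Discarding frequencies biases the correlation between design and noise. We show that each discarded frequency adds only $O(rd)$ to the risk.

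## 4. STATISTICAL PROPERTIES

We first record that no method improves on the order of the parameter count. The argument is standard.

**THEOREM 3.** *Under (1), let $k\ge2$, $1\le r\le k$ and $n\ge2kd$. For every estimator, the supremum of $\mathbb E\mathcal L$ over stable models of rank at most $r$ is at least $rkd/6$.*

By Theorems 2 and 3, in this range the estimator (2) is minimax rate-optimal over non-explosive models whenever $rd=O(k)$. This includes the one-lag model at every rank. Our main result gives its worst-case risk in general.

**THEOREM 4 (EXACT ORDER).** *Under (1), let $2\le r\le k$, $n\ge2kd$ and $H\ge0$. Put*
$$\mathcal R=\min\{rn,\ rkd+r^2d^2+nH\}.$$
*Then*
$$c\,\mathcal R\le\sup_{\operatorname{rank}(\Theta^0)\le r,\ h(\Theta^0)\le H}\mathbb E\mathcal L(\hat\Theta^r)\le C\,\mathcal R .$$
*For $H=0$, the same bounds hold when the supremum is restricted to stable models.*

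**Remark 3.** Take $r=k\ge2$, $n\ge2kd$ and $H=0$. The worst-case mean squared error per fitted value is then of order $\sigma^2\min\{1,kd^2/n\}$. Uniform in-sample consistency of ordinary least squares therefore requires $n\gg kd^2$, although each equation has only $kd$ regressors.

**Remark 4.** The stable models in the lower bound depend on $n$, whereas (3) does not. The lower bound involving $H$ is a finite-sample form of the inconsistency in [12, 13].

## 5. PROOF OF THEOREMS

We rescale so that $\sigma=1$, and use the following standard facts [17].

- An $N\times k$ standard Gaussian matrix $g$ satisfies $\mathbb E\|g\|^4\le C(N+k)^2$. If $N\ge k$, then $\mathbb E\sigma_k(g)\ge\sqrt N-\sqrt k$.
- (Bernstein's inequality.) A sum of independent centered variables with sub-exponential norms at most $\alpha_i$ exceeds $C(\sqrt u\,\|\alpha\|_2+u\|\alpha\|_\infty)$ in modulus with probability at most $2e^{-u}$.

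Four lemmas precede the proofs. The first is the classical weak-type inequality for Volterra operators [9]. We include a proof to fix the constant.

**LEMMA 1.** *Let $D$ be a nilpotent operator on a Euclidean space. If $\|Dx\|\ge\gamma\|x\|$ on a subspace of dimension $j$, with $\gamma>0$, then $j\gamma\le8\|\operatorname{sym}D\|_*$.*

PROOF. First let $T$ be upper triangular with $\operatorname{sym}T\succeq0$. For $t>0$, put $R=T(tI+T)^{-1}$. If $x=(tI+T)u$, then
$$\langle x,Rx\rangle=t\langle u,Tu\rangle+\|Tu\|^2\ge\|Rx\|^2 .$$
Therefore
$$\|R\|_F^2\le\operatorname{tr}R=\sum_i\frac{T_{ii}}{t+T_{ii}}\le\frac{\operatorname{tr}T}t .$$
If $\|Tu\|\ge t\|u\|$, then $\|Rx\|\ge\|x\|/2$. Hence $T$ has at most $4\operatorname{tr}T/t$ singular values that are at least $t$.

Choose an orthonormal basis in which $D$ is strictly upper triangular. Split $\operatorname{sym}D=M_+-M_-$ into its positive and negative parts, and let $T_\pm$ be upper triangular with $\operatorname{sym}T_\pm=M_\pm$. Then $D=T_+-T_-$. Together, $T_+$ and $T_-$ must have at least $j$ singular values that are at least $\gamma/2$. Taking $t=\gamma/2$ proves the claim. □

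The next lemma bounds a random Gram matrix from below without a logarithmic factor, at the price of a few exceptions. Its statement is related to the reweighting and uniform sampling results of [6]. The use of a barrier is inspired by [3, 15].

**LEMMA 2.** *Let $Y_1,\dots,Y_N$ be independent random positive semidefinite $m\times m$ matrices with means $\bar Y_b$. Suppose that $\mathbb E(\operatorname{tr}QY_b)^2\le6(\operatorname{tr}Q\bar Y_b)^2$ for all $b$ and all $Q\succeq0$. Then there is a set $S$, determined by $Y_1,\dots,Y_N$, such that*
$$\mathbb E|S|\le200m,\qquad \sum_{b\notin S}\bar Y_b\preceq200\sum_bY_b .$$

PROOF. Put $Y=\sum_bY_b$ and $\phi(x)=x/(1+x)$. If $\xi\ge0$ has mean $\mu>0$ and $\mathbb E\xi^2\le6\mu^2$, the Cauchy-Schwarz inequality gives
$$\mathbb E\phi(\xi)\ge\frac{\mu^2}{\mathbb E\,\xi(1+\xi)}\ge\frac{\phi(\mu)}6. \tag{6}$$
The outer inequality is trivial when $\mu=0$.

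Fix $\eta>0$. Let $Q\succ0$ maximize
$$\sum_b\phi(\operatorname{tr}Q\bar Y_b)-50\operatorname{tr}Q(Y+\eta I)+100\log\det Q .$$
This function is strictly concave and tends to $-\infty$ at the boundary and at infinity, so $Q$ exists and is unique. Put $t_b=\operatorname{tr}Q\bar Y_b$ and $u_b=\operatorname{tr}QY_b$. Stationarity reads
$$\sum_b\phi'(t_b)\bar Y_b+100Q^{-1}=50(Y+\eta I). \tag{7}$$
Let $S_\eta=\{b:t_b>1\}$. Since $\phi'\ge1/4$ on $[0,1]$,
$$\sum_{b\notin S_\eta}\bar Y_b\preceq200(Y+\eta I). \tag{8}$$
Pairing (7) with $Q$ and using $x\phi'(x)\le\phi(x)$ gives
$$50\sum_bu_b\le100m+\sum_b\phi(t_b). \tag{9}$$

Fix $b$, and let $Q'$ be the maximizer when $Y$ is replaced by $Y-Y_b$. It is independent of $Y_b$. Let $\mu_i$ be the eigenvalues of $Q^{-1/2}Q'Q^{-1/2}$. Subtract the two stationarity equations and pair the result with $Q'-Q$. By concavity of $\phi$,
$$2\sum_i\frac{(\mu_i-1)^2}{\mu_i}\le\operatorname{tr}Y_b(Q'-Q)\le u_b(\mu_{\max}-1).$$
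If $u_b\le1$, this forces $\mu_{\max}\le2$, and then $\mu_i\ge1/2$ for all $i$. If $u_b>1$, we use $\phi\le1$. In both cases,
$$\phi(t_b)\le2\phi(\operatorname{tr}Q'\bar Y_b)+u_b,\qquad \phi(\operatorname{tr}Q'Y_b)\le2u_b .$$
Applying (6) given $Q'$ yields $\mathbb E\phi(t_b)\le25\,\mathbb Eu_b$. By (9), $\sum_b\mathbb E\phi(t_b)\le100m$, so $\mathbb E|S_\eta|\le200m$.

Finally, let $S$ be a smallest set satisfying (8) with $\eta=0$, with ties broken in a fixed order. There are finitely many sets, so $|S|\le\liminf_{\eta\to0}|S_\eta|$. Fatou's lemma finishes the proof. □

Let $\Omega$ be the set of $n$th roots of unity. For $\Delta\in\mathbb R^{kd\times k}$, define
$$f_\Delta(w)=I-\Pi_{\Theta^0+\Delta}(w)\,\Pi_{\Theta^0}(w)^{-1}.$$
This matrix is linear in $\Delta$, and its rank is at most that of $\Delta$. The next lemma is a version of Bode's sensitivity integral [7] for a grid with missing frequencies.

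**LEMMA 3.** *Suppose that $\operatorname{rank}(\Theta^0)\le r$, $\operatorname{rank}(\Delta)\le2r$, and $\chi_{\Theta^0}$ has no zero on the unit circle. Then for every $S\subseteq\Omega$,*
$$\operatorname{Re}\sum_{\omega\notin S}\operatorname{tr}f_\Delta(\omega)\le C\big(rd(|S|+rd)+nh(\Theta^0)\big)^{1/2}\Big(\sum_{\omega\notin S}\|f_\Delta(\omega)\|_F^2\Big)^{1/2}.$$

PROOF. Write $f=f_\Delta$, $s=|S|+4rd$ and $V=\sum_{\omega\notin S}\|f(\omega)\|_F^2$. Since $\Delta$ can be rescaled, it suffices to prove
$$2\operatorname{Re}\sum_{\omega\notin S}\operatorname{tr}f(\omega)\le3V+2nh(\Theta^0)+Crds. \tag{10}$$
The rank bound gives
$$2|\operatorname{tr}f(\omega)|\le\|f(\omega)\|_F^2+2r. \tag{11}$$
This proves (10) if $s>n/2$, so assume $s\le n/2$.

By Sylvester's determinant identity, $\deg\chi_\Theta\le d\cdot\operatorname{rank}(\Theta)$. Hence $\chi_{\Theta^0}$ and $\chi_{\Theta^0+\Delta}$ together have at most $4rd$ factors $1-aw$ with $a\ne0$. For each factor, choose $\omega_a\in\Omega$ minimizing $|1-a\omega|$. Add these points to $S$, obtaining a set $S'$ with $|S'|\le s$.

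There is an injection $\tau:S'\to\Omega\setminus S'$ that moves each point by at most $2s$ grid steps. It can be chosen greedily: among $2s$ consecutive points, at most $s$ lie in $S'$ and fewer than $s$ have been used. Extend $\tau$ by the identity outside $S'$. We claim that each of the factors satisfies
$$\Big|\sum_{\omega\in\Omega}\log|1-a\tau(\omega)|-n\log\max(1,|a|)\Big|\le Cs. \tag{12}$$

Since $|1-a\omega|=|a|\,|1-\omega/\bar a|$ on $\Omega$, we may assume $|a|\le1$. Put $\ell(\omega)=\max(|1-a\omega|,1/n)$, and let $j(\omega)$ be the number of steps from $\omega_a$ to $\omega$ along the shorter arc. If $j(\omega)\ge1$, then $|1-a\omega|\ge(2j(\omega)-1)/n$. Thus $\ell(\omega)=|1-a\omega|$ for $\omega\ne\omega_a$, and $\ell(\omega)\ge(1+j(\omega))/(2n)$ for all $\omega$.

Write $a\omega_a=e^{-x/n}$ with $\operatorname{Re}x\ge0$ and $|\operatorname{Im}x|\le\pi$. On this half-strip, $|1-e^{-x}|$ is within constant factors of $\min(1,|x|)$. Using $\prod_\omega(1-a\omega)=1-a^n$, we get
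$$\prod_\omega\ell(\omega)=\frac{|1-e^{-x}|}{\min(1,\,n|1-e^{-x/n}|)}\in[c,C],$$
where the case $x=0$ follows by continuity.

Moreover, $|\ell(\tau(\omega))-\ell(\omega)|\le4\pi s/n$. Therefore
$$\Big|\log\frac{\ell(\tau(\omega))}{\ell(\omega)}\Big|\le\log\Big(1+\frac{8\pi s}{1+j(\omega)}\Big)+\log\Big(1+\frac{8\pi s}{1+j(\tau(\omega))}\Big).$$
Each value of $j$ occurs at most twice in $S'$ and at most twice in $\tau(S')$. The sum of the right side over $S'$ is thus at most $4\sum_{i=1}^s\log(1+8\pi s/i)\le Cs$. Since $\tau$ never takes the value $\omega_a$, (12) follows.

Now $\det(I-f)=\chi_{\Theta^0+\Delta}/\chi_{\Theta^0}$ and $h(\Theta^0+\Delta)\ge0$. Applying (12) to every factor gives
$$\sum_\omega\log|\det(I-f(\tau(\omega)))|\ge-nh(\Theta^0)-Crds .$$
The inequality $\log x\le x-1$, applied to the squared singular values of $I-f$, gives
$$\log|\det(I-f)|^2\le\|f\|_F^2-2\operatorname{Re}\operatorname{tr}f .$$
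Each point has at most two preimages under $\tau$, so
$$2\operatorname{Re}\sum_\omega\operatorname{tr}f(\tau(\omega))\le2V+2nh(\Theta^0)+Crds .$$
This sum differs from the one in (10) by the terms indexed by $\tau(S')$ and $S'\setminus S$. These are at most $2s$ distinct points outside $S$. Applying (11) to them proves (10). □

We now group frequencies into classes $b=\{\omega,\bar\omega\}$. Let $P_b$ be the projection of $\mathbb R^n$ onto the sinusoids of class $b$, a space of dimension one or two. The matrices $e_b=P_be$ are independent. We write $\hat x_\omega=n^{-1/2}\sum_{t=1}^n\omega^tx_t$, so that a cyclic lag multiplies $\hat x_\omega$ by $\omega$.

**LEMMA 4.** *Let $n>2d$, and let $W$ have rows $(\varepsilon_t^T,\dots,\varepsilon_{t-d}^T)$, with indices taken modulo $n$. Let $\delta_b\in\{0,1\}$ be independent, possibly constant, and independent of $e$. Put*
$$\Lambda=\sum_b\big(\delta_bW^TP_bW-\mathbb E[\delta_bW^TP_bW]\big).$$
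*For $u\ge0$, with probability at least $1-2e^{-u}$,*
$$\|\Lambda\|\le C\big(\sqrt{nd(k+d+u)}+d(k+d+u)\big).$$

PROOF. For $\omega\in b$, let $J_\omega$ be $\delta_b\hat\varepsilon_\omega\hat\varepsilon_\omega^*$ minus its mean. The matrix $\Lambda$ is block Toeplitz, with $(i,j)$ block $\sum_\omega\omega^{i-j}J_\omega$. Its norm is at most that of its symbol:
$$\|\Lambda\|\le\sup_{|\zeta|=1}\Big\|\sum_\omega\kappa(\omega\zeta)J_\omega\Big\|,\qquad\kappa(\zeta)=\sum_{|l|\le d}\zeta^l .$$
Here $\kappa$ is real, $|\kappa|\le2d+1$, and $\sum_\omega\kappa(\omega\zeta)^2=n(2d+1)$.

A trigonometric polynomial of degree $d$ has derivative at most $d$ times its supremum. Restricting $\zeta$ to $7d$ equally spaced points therefore loses at most a factor 2. Replacing the norm by quadratic forms over a $1/4$-net of the unit sphere of $\mathbb C^k$, of size at most $9^{2k}$, loses another factor 2. Each such form is a sum of independent centered variables, one for each $b$, with sub-exponential norms at most $C\sum_{\omega\in b}|\kappa(\omega\zeta)|$. Bernstein's inequality and a union bound give the result. □

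### 5.1 Proof of Theorem 1

Define an operator on the column space of $A$ by $T(A\theta)=AF^T\theta$. By (3), $(T-I)^d=0$. Let $U$ be the cyclic shift $(y_1,\dots,y_n)\mapsto(y_2,\dots,y_n,y_1)$.

For $y=A\theta$, the $t$th entry of $Ty+eB^T\theta$ is $\theta^Ta_{t+1}$. Also $y_1=0$, because $a_1=0$. Writing $\varphi(y)=\theta^Ta_{n+1}$, we conclude that
$$Uy=Ty+eB^T\theta\qquad\text{whenever }\varphi(y)=0. \tag{13}$$

Put $\nu=\operatorname{tr}(P_AP_e)$, and let $q$ be the number of eigenvalues of $P_AP_eP_A$ above $1/2$. If $q\ge r/4$, then $\nu\ge r/8$ and we are done. Assume $q<r/4$. Since $r\ge2$ and $q$ is an integer, $r-1-q\ge r/2$.

Let $\mathcal U$ consist of those $y$ for which each of $y,Ty,\dots,T^{d-1}y$ lies in the kernel of $\varphi$ and is orthogonal to the $q$ leading eigenvectors. Because $(T-I)^d=0$, the space $\mathcal U$ is invariant under $T$. Moreover,
$$\dim\mathcal U\ge(r-1-q)d\ge rd/2,\qquad\|P_ey\|^2\le\|y\|^2/2\quad(y\in\mathcal U).$$
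For $y\in\mathcal U$, (13) gives $\|(I-P_e)Ty\|\le\|Uy\|=\|y\|$. Since $Ty\in\mathcal U$, it follows that
$$\|Ty\|^2\le2\|y\|^2,\qquad\|Ty\|^2-\|y\|^2\le\|P_eTy\|^2 .$$

Let $D$ be the restriction of $T-I$ to $\mathcal U$. Then
$$2\langle y,Dy\rangle\le\|Ty\|^2-\|y\|^2\le\|P_eTy\|^2 .$$
The last quadratic form has trace at most $2\nu$ on $\mathcal U$, because $T$ maps $\mathcal U$ into itself with norm at most $\sqrt2$. Hence the positive eigenvalues of $\operatorname{sym}D$ sum to at most $\nu$. As $D$ is nilpotent, its trace is zero, so
$$\|\operatorname{sym}D\|_*\le2\nu. \tag{14}$$

Next, let $\mathcal U_0=\{A\theta\in\mathcal U:B^T\theta=0\}$. Its dimension $m$ satisfies $m\ge rd/2-r\ge rd/4\ge2$. By (13), $D=U-I$ on $\mathcal U_0$.

Put $j=\lceil m/4\rceil\le n/2$. A vector orthogonal to the $2j-1$ lowest Fourier modes satisfies
$$\|(U-I)y\|\ge2\sin(\pi j/n)\|y\|\ge(m/n)\|y\| .$$
Such vectors form a subspace of $\mathcal U_0$ of dimension at least $m-2j+1\ge(m-1)/2\ge m/4$. Lemma 1 and (14) give $m^2/(4n)\le16\nu$. Therefore $\nu\ge r^2d^2/(1024n)$. □

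### 5.2 Proof of Theorem 2

We have $\Psi\le2r\|e\|^2$, so $\mathbb E\Psi\le Cr(n+k)$. This proves the theorem unless
$$n\ge C_0(kd+rd^2), \tag{15}$$
where $C_0$ is a large absolute constant. Assume (15).

*Step 1: reduction to independent frequencies.* After a rotation of $\mathbb R^k$, the last $k-r$ rows of every $\Phi_j$ vanish. The last $k-r$ series are then white noise.

We may also assume that no root lies on the unit circle. Replacing $\Phi_j$ by $\rho^j\Phi_j$, with $\rho<1$ close to 1, achieves this without increasing the rank or $h$. By (5), $\Psi$ is lower semicontinuous in $\Theta^0$ for fixed $e$, so Fatou's lemma allows $\rho\uparrow1$.

Extend the noise periodically. The recursion in (1) has a unique $n$-periodic solution, whose Fourier coefficients are $\Pi_{\Theta^0}(\omega)^{-1}\hat\varepsilon_\omega$. Let $a_t^\circ$ be its lag vectors and $A^\circ$ its design. Then
$$a_t-a_t^\circ=-F^{t-1}a_1^\circ,\qquad t=1,\dots,n.$$
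After a permutation of coordinates, $F$ is block triangular. One diagonal block has size $rd$, and the $d$th power of the other is zero. Hence $F$ is annihilated by a monic polynomial of degree $rd+d$. All columns of $A-A^\circ$ therefore lie in a *nonrandom* space of dimension at most $2rd$.

Let the columns of $K$ be a basis of this space, and put $X=(A^\circ,K)$. If $\operatorname{rank}(\Delta)\le2r$, then
$$y:=A\Delta=X\Gamma$$
for a matrix $\Gamma$ of rank at most $2r$ whose upper block is $\Delta$.

The matrix $X_b=P_bX$ is a nonrandom affine function of $e_b$. Put
$$G_b=X_b^TX_b,\qquad\Sigma_b=\mathbb EG_b,\qquad M_b=X_b^Te_b .$$
Since $\Delta^T\hat a^\circ_\omega=f_\Delta(\omega)\hat\varepsilon_\omega$ and $\mathbb E\hat\varepsilon_\omega\hat\varepsilon_\omega^*=I$, every such $\Gamma$ satisfies
$$\langle\Gamma,\mathbb EM_b\rangle=\sum_{\omega\in b}\operatorname{tr}f_\Delta(\omega),\qquad\operatorname{tr}(\Gamma^T\Sigma_b\Gamma)\ge\sum_{\omega\in b}\|f_\Delta(\omega)\|_F^2. \tag{16}$$

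*Step 2: the discarded frequencies.* Let $\mathcal W$ be the space of coefficient vectors supported on the columns of $A^\circ$ that are lags of the white series. Its codimension is at most $3rd$. As a quadratic form on $\mathcal W$, $\sum_b\Sigma_b$ equals $nI$.

Assign each class independently and uniformly to one of three groups $\mathcal B_1,\mathcal B_2,\mathcal B_3$. Put $G^{(i)}=\sum_{b\in\mathcal B_i}G_b$, and let $\mathcal E$ be the event
$$\tfrac n6\|w\|^2\le w^TG^{(i)}w\le\tfrac n2\|w\|^2\qquad(w\in\mathcal W,\ i=1,2,3).$$
Lemma 4 with $u=cn/d$, together with (15), gives $\mathbb P(\mathcal E^c)\le6e^{-cn/d}$. By the Cauchy-Schwarz inequality,
$$\mathbb E[\Psi\mathbf 1_{\mathcal E^c}]\le Crn\,e^{-cn/(2d)}\le Crd. \tag{17}$$

We use groups 1 and 2 to decide which classes of group 3 to discard. Condition on $\mathcal B_1$ and its data. Choose a complement $\mathcal V$ of $\mathcal W$ that is orthogonal to $\mathcal W$ for the form $G^{(1)}$. Explicitly, in block coordinates with $\mathcal W$ second,
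$$\mathcal V=\{(x,\,-(G^{(1)}_{22})^\dagger G^{(1)}_{21}x)\}.$$

For $b\notin\mathcal B_1$, let $Y_b$ be the restriction of the form $\mathbf 1\{b\in\mathcal B_2\}G_b$ to $\mathcal V$. These forms are conditionally independent, with means $\Sigma_b/2$. Every Gaussian vector $g$, centered or not, satisfies $\mathbb E\|g\|^4\le3(\mathbb E\|g\|^2)^2$. Hence the $Y_b$ satisfy the hypothesis of Lemma 2.

Let $\mathcal S_3$ be the part of the resulting exceptional set that lies in $\mathcal B_3$. Put $\mathcal T_3=\mathcal B_3\setminus\mathcal S_3$ and $\Sigma^{(3)}=\sum_{b\in\mathcal T_3}\Sigma_b$. Then
$$\mathbb E|\mathcal S_3|\le600rd,\qquad\Sigma^{(3)}\preceq400\,G^{(2)}\ \text{ on }\mathcal V .$$
The objects $\mathcal V$, $\mathcal S_3$ and $\mathcal T_3$ depend only on the group labels and the data of groups 1 and 2. Given these, the data of group 3 retain their original law.

Write a coefficient vector as $\theta=v+w$, with $v\in\mathcal V$ and $w\in\mathcal W$. On $\mathcal E$, orthogonality gives
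$$\tfrac n6\|w\|^2\le w^TG^{(1)}w\le\theta^TG^{(1)}\theta\le\|X\theta\|^2 .$$
Consequently $v^TG^{(2)}v\le2\|X\theta\|^2+n\|w\|^2\le8\|X\theta\|^2$. Since $w^T\Sigma^{(3)}w\le n\|w\|^2$, we obtain, on $\mathcal E$ and for all $\theta$,
$$n\|w\|^2+v^T\Sigma^{(3)}v+\theta^T\Sigma^{(3)}\theta\le C\|X\theta\|^2. \tag{18}$$
Define $\mathcal S_i$ and $\mathcal T_i$ for $i=1,2$ by permuting the roles of the groups cyclically. Let $S\subseteq\Omega$ be the union of all discarded classes. Then $\mathbb E|S|\le Crd$.

*Step 3: correlation with the noise.* Put
$$E_i=\sum_{b\in\mathcal S_i}e_b,\qquad N_i=\sum_{b\in\mathcal T_i}(M_b-\mathbb EM_b).$$
By (16),
$$\langle e,y\rangle=\sum_{i=1}^3\langle E_i,y\rangle+\sum_{i=1}^3\langle N_i,\Gamma\rangle+\sum_{\omega\notin S}\operatorname{tr}f_\Delta(\omega). \tag{19}$$
On $\mathcal E$, we bound each term by $\|y\|_F$ times a random coefficient that does not depend on $\Delta$. By symmetry it suffices to treat $i=3$.

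First, $\langle E_3,y\rangle\le\sqrt{2r}\,\|E_3\|\,\|y\|_F$. Conditionally, $E_3$ is Gaussian noise projected onto a fixed space of dimension at most $2|\mathcal S_3|$. Thus
$$\mathbb E\big[2r\|E_3\|^2\big]\le Cr(k+rd). \tag{20}$$

Second, split $\Gamma=\Gamma_{\mathcal V}+\Gamma_{\mathcal W}$ column by column. Both parts have rank at most $2r$. Let $v_j$ be a $\Sigma^{(3)}$-orthonormal basis of $\mathcal V$ modulo the null vectors of this form. A null vector $v$ has $X_bv=0$ almost surely for $b\in\mathcal T_3$, and so contributes nothing. By (18),
$$\langle N_3,\Gamma_{\mathcal V}\rangle\le C\Big(\sum_j\|N_3^Tv_j\|^2\Big)^{1/2}\|y\|_F .$$
Conditionally, the summands of $N_3$ are independent and centered. The Gaussian fourth-moment bound and the Cauchy-Schwarz inequality give
$$\mathbb E\big[\|X_bv_j\|^2\|e_b\|_F^2\big]\le6k\,v_j^T\Sigma_bv_j$$
for fixed $v_j$. Summing over $b\in\mathcal T_3$ and over at most $3rd$ indices $j$, we get
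$$\mathbb E\sum_j\|N_3^Tv_j\|^2\le18rkd. \tag{21}$$

Let $N_{3,\mathcal W}$ consist of the rows of $N_3$ that correspond to $\mathcal W$. Again by (18),
$$\langle N_3,\Gamma_{\mathcal W}\rangle\le C\sqrt{r/n}\,\|N_{3,\mathcal W}\|\,\|y\|_F .$$
Conditionally, $N_{3,\mathcal W}$ is a submatrix of $\Lambda$ in Lemma 4, with $\delta_b=\mathbf 1\{b\in\mathcal T_3\}$. Integrating the tail bound and using (15) gives
$$\mathbb E\big[(r/n)\|N_{3,\mathcal W}\|^2\big]\le Crd(k+d). \tag{22}$$

Third, (16) and (18) give $\sum_{\omega\notin S}\|f_\Delta(\omega)\|_F^2\le C\|y\|_F^2$ on $\mathcal E$. Lemma 3 holds for every set $S$, so the last term of (19) is at most
$$C\big(rd(|S|+rd)+nh(\Theta^0)\big)^{1/2}\|y\|_F. \tag{23}$$

By (19)–(23), there is a random variable $\Xi\ge0$ with
$$\mathbb E\,\Xi^2\le C\big(rkd+r^2d^2+nh(\Theta^0)\big)$$
such that, on $\mathcal E$, $\langle e,A\Delta\rangle\le\Xi\|A\Delta\|_F$ for all $\Delta$ of rank at most $2r$. Hence $\Psi\le\Xi^2$ on $\mathcal E$. Adding (17) proves the theorem. □

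### 5.3 Proof of Theorem 3

We first note that $A$ has full column rank almost surely when $n\ge kd+1$. The map $e\mapsto Z$ is a linear bijection. If the $i$th column of $Z$ is a unit impulse at time $(i-1)d+1$, then the columns of $A$ are distinct coordinate vectors. Thus $\det(A^TA)$ is a nonzero polynomial in $e$.

Let $s=\min(r,\lfloor k/2\rfloor)\ge r/3$. Take the last $k-s$ series to be white noise, with lag matrix $A_2$. Let the first $s$ series depend only on these lags, and give their coefficients independent $N(0,\gamma^2)$ priors. Every such model has rank at most $r$ and $\chi_{\Theta^0}\equiv1$, so it is stable.

Given the white series, this is a Gaussian linear model with fixed design $A_2$. The Bayes risk for the first $s$ columns of $A\Theta^0$ is
$$s\,\mathbb E\sum_j\frac{\gamma^2\sigma_j^2(A_2)}{1+\gamma^2\sigma_j^2(A_2)} .$$
As $\gamma\to\infty$, this tends to $s(k-s)d\ge rkd/6$. □

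### 5.4 Proof of Theorem 4

Theorem 2 gives the upper bound, and also $\mathbb E\Psi\le C\mathcal R$ throughout the class.

For the lower bound, consider any model in the class whose last $k-r$ series are white noise. Let $e'$ consist of the first $r$ columns of $e$. Fitting the first $r$ responses by ordinary least squares and the others by zero is feasible in (2). Its residual sum of squares is $\|e\|_F^2-\|P_Ae'\|_F^2$. With $y=A(\hat\Theta^r-\Theta^0)$, optimality therefore gives
$$\|P_Ae'\|_F^2\le2\langle e,y\rangle-\|y\|_F^2\le2\Psi^{1/2}\|y\|_F .$$
By the Cauchy-Schwarz inequality,
$$\mathbb E\mathcal L(\hat\Theta^r)\ge\frac{(\mathbb E\|P_Ae'\|_F^2)^2}{C\mathcal R}. \tag{24}$$
Since $n\ge2r$, we also have $\mathbb E\sigma_r^2(e')\ge(\sqrt n-\sqrt r)^2\ge n/12$.

At least one of $rkd$, $\min(rn,r^2d^2)$ and $n\min(r,H)$ is at least $\mathcal R/3$. If $d\le3$, then $r^2d^2\le3rkd$. The following three cases are thus exhaustive.

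*Case 1: $rkd\ge\mathcal R/9$.* Theorem 3 gives the bound, using stable models.

*Case 2: $d\ge4$ and $\min(rn,r^2d^2)\ge\mathcal R/3$.* Let the first $r$ series follow (3) and the others be white noise. The lag matrix of the first $r$ series is a submatrix of $A$ and has full column rank almost surely. Theorem 1 and the inequality in (4) give
$$\mathbb E\|P_Ae'\|_F^2\ge c\min(rn,r^2d^2).$$
Now apply (24).

To obtain a stable model, replace $(1-w)^d$ by $(1-\rho w)^d$ and let $\rho\uparrow1$. Like $\Psi$, the quantity $\|P_Ae'\|_F^2$ is a supremum of continuous functions of $\rho$. By Fatou's lemma, at least half of the last lower bound holds for some $\rho<1$, and (24) applies again.

*Case 3: $n\min(r,H)\ge\mathcal R/3$.* Put $\rho=\exp(\min(1,H/r))$. Let the first $r$ series follow $z_t'=\rho z_{t-1}'+\varepsilon_t'$ and the others be white noise. Then $h(\Theta^0)=\min(r,H)$.

Let $A'$ be the one-lag design of the first $r$ series. As in (13), if $\theta\perp z_n'$, then $x=A'\theta$ satisfies $Ux=\rho x+e'\theta$. Hence $\rho\|(I-P_{e'})x\|\le\|x\|$ on a subspace of dimension at least $r-1$. It follows that
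$$\operatorname{tr}(P_{A'}P_{e'})\ge(r-1)(1-\rho^{-2})\ge\min(r,H)/4 .$$
Thus $\mathbb E\|P_Ae'\|_F^2\ge cn\min(r,H)$, and (24) gives the bound.

Case 3 cannot occur when $H=0$, which proves the last assertion. □

## 6. CONCLUSION

For Gaussian autoregressions with isotropic noise and zero initial values, we have found the order of the worst-case in-sample risk of least squares rank minimization when $r\ge2$ and $n\ge2kd$. Over non-explosive models, the fixed-design rate holds with one lag and is minimax. With more lags, an additional term $r^2d^2$ is necessary and sufficient, until the risk saturates at order $rn$. We have not determined the sharp dependence on $d$ at rank one, or whether another estimator can avoid the additional term.
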